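# Step Mixtures versus Episodic Mixtures: The Cost of Conservative Deployment under Episode-wise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how the form of randomization affects the cost of staying safe in every episode. Li, Huang, Shen and Yang (2023) proved the same regret bound for StepMix, which executes Markov policies, and EpsMix, which tosses one coin per episode. We separate the two mechanisms on the task they share: moving safely from a baseline to a given candidate policy. Consider an unknown MDP with $S$ states and horizon $H$, two policies that differ at $L$ steps, and a tolerated loss of $\kappa$ per episode. With episodic mixtures, the constraint adds $\tilde O(H^2/\kappa)$ regret. For $2\le L\le H/2$ and $\kappa\le HS^{-1/L}/400$, we prove that the optimal additive regret with Markov policies is

$$\tilde\Theta\big(H^2LS^{1-1/L}/\kappa\big).$$

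The overhead is thus $\sqrt S$ for two steps and reaches $HS$ for long horizons. The lower bound holds even if the baseline value is known and one of the two policies is optimal. The upper bound is attained by a new algorithm, StitchMix. A polynomial separation remains when one of the two policies is optimal from every state.

## 1 Introduction

A system that already runs an acceptable policy often cannot afford a large drop in performance while a replacement is tested. Episode-wise conservative exploration expresses this requirement: each episode's policy must have value at most $\kappa$ below that of the baseline. An untested policy can then be tried only as part of a mixture.

Li et al. (2023) gave two ways to form this mixture. EpsMix chooses between the baseline and an optimistic policy at the start of the episode. It is safe on average over that choice, although the selected policy may be unsafe. StepMix meets the stronger requirement that the executed Markov policy is itself safe. It uses the fact that the two kinds of mixture coincide for policies that differ at a single step.

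The two algorithms have the same guarantee, which suggests that the stronger requirement is free. However, that guarantee combines the cost of *finding* a good policy with the cost of *moving to it safely*. To isolate the second cost, we hand the learner a candidate, such as a policy trained offline, and ask:

> *Once a good policy has been found, can a learner that uses Markov policies deploy it as cheaply as one that uses episodic mixtures?*

The answer is no, and we determine the gap up to logarithmic factors.

**Table 1: Additive regret due to the conservative constraint**

| Result | Task | Policies | Constraint | Additive term |
|---|---|---|---|---|
| Li et al. (2023) | Learn from scratch | Markov / episodic | Episode-wise | $\tilde O\big(H^3SA\Delta_0(\kappa^{-2}+S\kappa^{-1})\big)$ |
| Yang et al. (2022) | Learn from scratch | Markov | Cumulative | $\tilde\Theta\big(\frac{H^3SA\Delta_0}{\kappa(\kappa+\Delta_0)}\big)$ |
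| Wu et al. (2016), two arms | Deploy | Markov | Cumulative | $\tilde O(H^2/\kappa)$ |
| Proposition 5.2 | Deploy | Episodic | Episode-wise | $\tilde O(H^2/\kappa)$ |
| **Theorems 4.1 and 5.1** | Deploy | Markov | Episode-wise | $\tilde\Theta(H^2LS^{1-1/L}/\kappa)$ |

*$A$ is the number of actions and $\Delta_0$ is the suboptimality of the baseline. In the first row the learner is given the safety threshold but not $\kappa$.*

We make three contributions.

- First, we prove a lower bound for every learner that executes Markov policies. For long horizons it is $\tilde\Omega(H^3S/\kappa)$. No refinement of StepMix can remove this term, even when the search for the optimal policy has been narrowed to two policies.
- Second, we match the lower bound for every $L$ in its range. StitchMix assembles exact trajectories of the candidate from pieces of safe episodes. It needs no assumption on coverage, ergodicity or the gap between the policies.
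- Finally, we consider policies that are optimal from every state. Markov learners still pay polynomially more. Any bound for them that is free of $S$ must be quadratic in $1/\kappa$, even when the baseline value is known.

## 2 Related Works

**Conservative Exploration.** Wu et al. (2016), Garcelon et al. (2020) and Yang et al. (2022) study cumulative constraints. The factor $HSA$ in the lower bound of Yang et al. is inherited from unconstrained learning, so it disappears when only two policies are in question. Li et al. (2023) is the closest work, and we adopt its constraint and its two kinds of mixture. For general episode-wise constraints, Zuo and Stradi (2026) determine the dependence on the safety margins, using episodic mixtures. Wan et al. (2022) design safe policy comparisons in bandits. We know of no earlier regret lower bound that distinguishes Markov policies from episodic mixtures under this constraint.

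**Markov Equivalents of Mixtures.** Every episodic mixture has a Markov policy with the same occupancy measure (Derman and Strauch, 1966). Huang et al. (2023) use this fact for safe reward-free exploration. The equivalent policy depends on the transition kernel, and our results measure the cost of not knowing that kernel.

**Related Techniques.** Xu et al. (2023) stitch exploration across episodes, using policies with memory in ergodic MDPs where any single action is safe. Wang et al. (2020) synthesize trajectories from stored transitions. We use the same basic idea, analyzed through pre-sampled stacks as in Diaconis and Fulton (1991). Our hard instance borrows rare states from Rajaraman et al. (2020) and hidden random subsets of states from Foster et al. (2022).

## 3 Problem Formulation

An episodic MDP has $S$ states, finitely many actions, horizon $H$ and a fixed initial state $s_1$. The rewards $r_h(s,a)\in[0,1]$ are known, and the transition kernels $P_h$ are unknown. A Markov policy $\pi$ takes action $a$ in state $s$ at step $h$ with probability $\pi_h(a|s)$. Its expected total reward is $V^\pi$.

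The learner is given a baseline $\pi^b$, a candidate $\pi^c$ and a tolerance $\kappa\in(0,H]$. Both policies are Markov, and $L$ is the number of steps $h$ with $\pi^b_h\ne\pi^c_h$. We write $V^b,V^c$ for their values and $\Delta=V^c-V^b$.

**Two Types of Learners.** In episode $k$, a *Markov learner* executes an arbitrary Markov policy $\pi^k$, chosen from the earlier trajectories and a private random seed. An *episodic learner* may also use $\rho\pi^c\oplus(1-\rho)\pi^b$. This mixture follows $\pi^c$ for the whole episode with probability $\rho$, and has value $V^b+\rho\Delta$. StepMix uses the first form of randomization and EpsMix the second.

**Conservative Constraint.** A learner is *$\delta$-conservative* on a class of MDPs if, on each of them,

$$\mathbb P\big[V^{\pi^k}\ge V^b-\kappa\ \text{ for all }k\le K\big]\ge1-\delta. \tag{1}$$

**Comparison with the Previous Formulation.** Li et al. (2023) give the learner the threshold $\gamma=V^b-\kappa$ in place of $\kappa$. Our lower bounds hold when both are given. Our upper bounds use only $\kappa$. If only $\gamma$ is known, $\kappa$ can first be estimated within a constant factor from $\tilde O(H^2/\kappa^2)$ baseline episodes.

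**Learning Objective.** The regret is

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(\max\{V^b,V^c\}-V^{\pi^k}\big).$$

In our hard instances one of the two policies is optimal, so this is the usual regret. Tildes hide factors polylogarithmic in $S,L,H/\kappa,K$ and $1/\delta$.

## 4 The Lower Bound

### 4.1 Challenges

The candidate is known, so hardness cannot come from hiding a good action. The learner may also try to recover the episodic coin from the state: start the candidate with small probability, then continue it in every state that the baseline does not visit.

To defeat this strategy, we let the baseline visit unfamiliar states too. Put $\epsilon\approx\kappa/H$. After $n$ episodes, the baseline can still reach an unseen state with probability about $S/n$. A safe policy can therefore follow the candidate in unseen states only with probability about $\epsilon n/S$. The expected number of complete candidate runs is then about

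$$\epsilon n\,(\epsilon n/S)^{L-1},$$

which reaches one at $n\approx S^{1-1/L}/\epsilon$. The proof must establish this for adaptive learners, and must gain a further factor of nearly $L$.

### 4.2 Instance Design

**States and Rewards.** Let $m=\lfloor S/2\rfloor-2$. A *two-lane MDP* has actions $0$ and $1$, hubs $o^0$ and $o^1$, absorbing states $+$ and $-$, and a set $\mathcal U$ of $2m$ anonymous states. Any spare state is a copy of $-$. The only reward is $1$ per step in state $+$ at steps $L+1,\dots,H$. Put $R=H-L$ and $s_1=o^0$.

**Hidden Lanes.** For each $j=2,\dots,L$, an unknown partition splits $\mathcal U$ into sets $\mathcal U^0_j,\mathcal U^1_j$ of size $m$. Lane $a$ at step $j$ is $\{o^a\}\cup\mathcal U^a_j$. At step 1, an agent that takes action $a$ in a non-absorbing state is regarded as being in lane $a$.

**Transitions.** The parameters are $\alpha_0,\alpha_1\in(0,1]$ and $\theta_1,\theta_\times\in[0,1]$. Set $\theta_0=1/2$. In lane $a$:

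- Action $a$ at step $j<L$ leads to a uniform state of $\mathcal U^a_{j+1}$ with probability $\alpha_a$, and to $o^a$ otherwise.
- Action $a$ at step $L$ leads to $+$ with probability $\theta_a$, and to $-$ otherwise.
- The other action leads to $+$ with probability $\theta_\times$, and to $-$ otherwise.

After step $L$ the state does not change.

**Policies.** The baseline always plays $0$. The candidate plays $1$ at steps $1,\dots,L$ and $0$ afterwards. An episode *completes lane $a$* if its first $L$ actions all equal $a$. If $\pi$ does so with probability $p_a(\pi)$, then

$$V^\pi=R\big[p_0/2+\theta_1p_1+\theta_\times(1-p_0-p_1)\big]. \tag{2}$$

In particular, $V^b=R/2$ throughout the family.

### 4.3 Theoretical Analysis

**Theorem 4.1.** *Let $S\ge6$, $2\le L\le H/2$, $0<\kappa\le HS^{-1/L}/400$ and $\delta\le1/8$. For every Markov learner that is $\delta$-conservative on the two-lane MDPs, there is a two-lane MDP on which, with probability at least $1/3$,*

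$$\mathrm{Reg}(K)\ge c\left(H\sqrt K+\min\left\{HK,\ \frac{H^2LS^{1-1/L}}{\kappa\log(LS)}\right\}\right).$$

*Here $c>0$ is an absolute constant, and one of $\pi^b,\pi^c$ is optimal in that MDP.*

**Remark 4.2.** If $L=\lfloor H/2\rfloor\ge\log_2S$, the theorem applies to all $\kappa\le H/800$, and its additive term is $\tilde\Omega(H^3S/\kappa)$. This is the order of the lower bound of Yang et al. (2022) for learning from scratch with two actions. Under a cumulative constraint, deployment is a two-armed conservative bandit with additive term $\tilde O(H^2/\kappa)$. The theorem therefore also separates the two constraints for Markov learners.

The proof is in Appendix A. We first show that safety limits the total weight a policy puts on action 1 in lane 0. The learner cannot tell the lanes of unseen states, so a similar limit holds in lane 1. Complete candidate runs are then rare, and nothing is learned about $\theta_1$ until one occurs.

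## 5 The StitchMix Algorithm

### 5.1 Challenges

First, the target rate is sublinear in $S$, so the learner cannot afford to try the candidate once in each state. Second, the candidate may reach states that the learner cannot revisit, so it must be continued there immediately. Third, following the candidate at one step diverts the baseline traffic needed to collect samples at later steps. Estimating this diversion with fresh data at each step would lose a factor $L$.

### 5.2 Algorithm Design

Let $h_1<\dots<h_L$ be the steps at which the policies differ. A *site* $x=(j,s)$ is state $s$ at step $h_j$, and $j$ is its *layer*. A *segment* from $x$ runs until the next site, or until the end if $j=L$. The *initial segment* runs until the first site.

A function $\sigma$ from sites to $[0,1]$ defines a Markov policy. At $x$ it follows $\pi^c$ with probability $\sigma(x)$ and $\pi^b$ otherwise. In the first case it produces a *candidate segment*. The learner records which case occurred, or equivalently redraws it from its conditional law given the action.

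Pad the state space so that $S$ is a power of two. Let $\iota$ be the least positive integer such that

$$20SL\,I\,e^{-\iota}\le\delta/2,\qquad\text{where } I=\log_2(512\,\iota SH^2/\kappa^2).$$

Both $\iota$ and $I$ are logarithmic. Put $\psi(z)=\sqrt{2\iota z}+4\iota$. Round $i=0,1,\dots$ uses

$$N=2^i/S,\qquad T=\min\{2^i,\max\{S,N\}\},\qquad \lambda=(N/T)^{1/L},$$

$$B=\lambda L\sqrt{S\max\{S,N\}},\qquad n=2T+\lceil4\cdot10^5\iota^2HB/\kappa\rceil .$$

The round simulates $T$ candidate trajectories. Each survives a site with probability $\lambda$, so $N$ finish on average. The round is *sparse* if $N\le S$ and *dense* otherwise. It has five parts.

**Demand Forecast.** Give each site a fresh list of independent coins with heads probability $\lambda$. Let $M'(x)$ be the number of simulated arrivals at $x$ in the previous round, with $M'=0$ in round 0.

- In a sparse round, let $t(x)$ count the heads among the first $8M'(x)+9\iota$ coins at $x$. Set $\tau=0$, $f=0$ and $w=4\iota t$.
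- In a dense round, set $\tau=T$, $f=2M'$ and $w=\lceil2\psi(f)\rceil$.

**Baseline Thinning.** Run $n$ baseline episodes and process their records in order. Site $x$ has quota $Q(x)=1248w(x)$. It is *active* while it has stopped fewer than $Q(x)$ records. Each record is stopped at the first active site it meets. Let $C(x)$ count the records that reach $x$, including those stopped there. Define

$$g(x)=\begin{cases}0,&w(x)=0,\\ 1,&C(x)<Q(x),\\ Q(x)/(12C(x)),&\text{otherwise.}\end{cases}\tag{3}$$

**Safe Policy Construction.** Run $n-\tau$ more baseline episodes. Stop each record independently with probability $g(x)$ at each site $x$ it meets, and let $\hat v(x)$ count the records that reach $x$. Set

$$\sigma(x)=\begin{cases}g(x),&g(x)\in\{0,1\},\\[2pt] \min\left\{1,\dfrac{f(x)+8w(x)}{f(x)+\hat v(x)}\right\},&\text{otherwise.}\end{cases}\tag{4}$$

Run $\sigma$ for $n$ episodes. Store the initial segments and the candidate segments in order.

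**Stitching.** Build $T$ trajectories one after another, each from the next unused initial segment. At every site, read that site's next unused coin. On tails, discard the trajectory. On heads, append that site's next unused candidate segment. If none is available, play $\pi^b$ forever. Let $M(x)$ count the simulated arrivals at $x$.

**Comparison.** Let $\hat\Delta$ be the total return of the finished trajectories divided by $N$, minus the mean return of the round's first $n$ baseline episodes. Put $\omega=2H\psi(N)/N$.

- If $|\hat\Delta|>\omega$, play the indicated better policy forever.
- Otherwise, if $2\omega\le\kappa$, run two-armed successive elimination on $\pi^b,\pi^c$ (Lemma C.3).
- Otherwise, start the next round.

### 5.3 Theoretical Analysis

**Theorem 5.1.** *Let $L\ge2$. On every MDP, with probability at least $1-\delta$, StitchMix executes only Markov policies of value at least $V^b-\kappa$, and*

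$$\mathrm{Reg}(K)=\tilde O\big(H\sqrt K+H^2LS^{1-1/L}/\kappa+HS\big).$$

For comparison, we record the bound for episodic mixtures, which is a routine two-armed argument.

**Proposition 5.2.** *There is an episodic learner that, on every MDP, with probability at least $1-\delta$, is safe in every episode and has regret $\tilde O(H\sqrt K+H^2/\kappa)$. For $L=1$ it is a Markov learner.*

**Remark 5.3.** In the range of Theorem 4.1, $HS\le H^2S^{1-1/L}/\kappa$. Regret is also always at most $HK$. Theorems 4.1 and 5.1 therefore match in $S,L,H,K$ and $\kappa$, up to logarithmic factors. In particular, the one-step equivalence behind StepMix is the most one can have at no cost: a second step already costs a factor $\sqrt S$.

Both proofs are in Appendix B. The main step shows that one pass over baseline data gives stopping probabilities that work in all layers at once. We then prove that $\sigma$ is safe, and that every site either always follows the candidate or supplies enough segments. Stitching consequently never fails and introduces no bias.

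## 6 From Arbitrary Candidates to Optimal Candidates

The candidate behind the additive term in Theorem 4.1 is optimal from $s_1$ but poor in lane 0. The analysis of StepMix uses a stronger property of optimal policies: switching to one at any step cannot reduce the value. This property does not remove the separation.

**Theorem 6.1.** *Let $S\ge6$, $\log_2S\le L\le H/2$, $0<\kappa\le H/800$ and $\delta\le1/8$. Consider the two-lane MDPs in which one of $\pi^b,\pi^c$ is optimal from every state and step. Every Markov learner that is $\delta$-conservative on this class has, on some member and with probability at least $1/2$,*

$$\mathrm{Reg}(K)\ge c\min\left\{HK,\ \frac{H^2}{\kappa}\sqrt{\frac{LS}{\log(LS)}},\ \frac{H^3}{\kappa^2}\right\},$$

*where $c>0$ is an absolute constant.*

For large $S$ and $K$ this is $\Omega(H^3/\kappa^2)$, while the additive term in Proposition 5.2 remains $\tilde O(H^2/\kappa)$. The proof is in Appendix A.4. We do not claim a matching upper bound for this restricted class.

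## 7 Conclusions

Safe deployment with Markov policies costs a factor $\tilde\Theta(LS^{1-1/L})$ more than the $H^2/\kappa$ that suffices with episodic mixtures. The dependence on the state space in the additive term of StepMix is therefore not only a cost of search. It remains when a good policy is supplied, whereas for episodic mixtures it vanishes. These results are consistent with the bounds of Li et al. (2023), and they do not separate the two mechanisms in the minimax sense for learning from scratch. The optimal rate for a list of several candidates is left open.

## References

- C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.
- P. Diaconis and W. Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Pol. Torino*, 1991.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
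- D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- E. Garcelon, M. Ghavamzadeh, A. Lazaric and M. Pirotta. Conservative exploration in reinforcement learning. *AISTATS*, 2020.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- R. Huang, J. Yang and Y. Liang. Safe exploration incurs nearly no additional sample complexity for reward-free RL. *ICLR*, 2023.
- D. Li, R. Huang, C. Shen and J. Yang. Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. arXiv:2306.06265, 2023.
- N. Rajaraman, L. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.
- R. Wan, B. Kveton and R. Song. Safe exploration for efficient policy evaluation and comparison. arXiv:2202.13234, 2022.
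- R. Wang, S. Du, L. Yang and S. Kakade. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527, 2020.
- Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. *ICML*, 2016.
- W. Xu, J. Ma, K. Xu, H. Bastani and O. Bastani. Uniformly conservative exploration in reinforcement learning. *AISTATS*, 2023.
- Y. Yang, T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang and S. Du. A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*, 2022.
- Q. Zuo and F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

## Appendix A: Analysis of the Lower Bounds

Draw the partitions independently and uniformly. Call a policy *$\epsilon$-timid* if $p_0\ge1-\epsilon$. This property depends on the partitions but not on $\theta_1,\theta_\times$. Put

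$$\ell=L-1,\qquad \Gamma=\frac{\ell\,m^{1-1/L}}{5632\ln(mL)}.$$

Since $m\ge S/7$, we have $\Gamma=\Omega(LS^{1-1/L}/\log(LS))$. Steps one and two prove the following lemma.

**Lemma A.1 (No complete run).** *Let $0<\epsilon\le S^{-1/L}/100$. There are $\alpha_0,\alpha_1\in(0,1]$ such that, for all $\theta_1,\theta_\times$, every Markov learner and every $n\le\Gamma/\epsilon$,*

$$\mathbb P\big[\pi^1,\dots,\pi^n\text{ are }\epsilon\text{-timid and some episode }k\le n\text{ completes lane }1\big]\le1/4 .$$

### A.1 Step One: Parameters and Timid Policies

There are two cases.

- **Case I:** $\ell<4\ln(mL)$. Set $\alpha_1=1$ and $\eta=m^{-1/L}/22$.
- **Case II:** $\ell\ge4\ln(mL)$. Set $\alpha_1=4\ln(mL)/\ell$ and $\eta=1/44$.

In both cases set

$$\alpha_0=\frac{2\epsilon}{\eta\ell},\qquad \Lambda=\eta m\ell,\qquad \Gamma_0=\frac{\eta m}{32\alpha_1}.$$

Substitution gives $\alpha_0\le0.88$ and $\Gamma\le\Gamma_0\le\Lambda/32$.

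For a Markov policy, let $\xi=\pi_1(1|s_1)$ and $\bar\pi^a_j=\frac1m\sum_{s\in\mathcal U^a_j}\pi_j(1|s)$. Successive states within a lane are independent, so

$$p_0\le(1-\xi)\prod_{j=2}^L(1-\alpha_0\bar\pi^0_j),\qquad p_1\le\xi\prod_{j=2}^L(1-\alpha_1+\alpha_1\bar\pi^1_j). \tag{5}$$

Since $-\ln(1-\epsilon)\le2\epsilon$, every timid policy satisfies

$$\xi\le\epsilon,\qquad m\sum_j\bar\pi^0_j\le\Lambda. \tag{6}$$

### A.2 Step Two: Complete Runs Are Rare

Let $\mathcal H_k$ consist of the seed and the first $k-1$ trajectories. It determines $\pi^k$. The first action of an episode reveals the lane of every anonymous state visited in that episode, and all partitions consistent with these observations have the same likelihood. Given $\mathcal H_k$, the partitions are therefore independent and uniform subject to the revealed labels.

Call $\mathcal H_k$ *regular* if, in total over all steps, it reveals at most $m/(2\alpha_1)$ labels of lane 0 and at most $\Lambda$ labels of lane 1. We claim that, on a regular history,

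$$\mathbb P\big[\pi^k\text{ is timid and episode }k\text{ completes lane }1\mid\mathcal H_k\big]\le\frac{\epsilon}{32\Gamma_0}. \tag{7}$$

By (6), we may assume $\xi\le\epsilon$. Let $J$ be the set of steps in $\{2,\dots,L\}$ with at most $m/2$ revealed labels of lane 0. Fewer than $1/\alpha_1$ of these steps lie outside $J$. Hence $|J|=\ell$ in Case I and $|J|\ge\ell/2$ in Case II. Define

$$y=\sum_{j\in J}\ \sum_{s\in\mathcal U\text{ unseen at step }j}\pi^k_j(1|s),$$

and let $Z$ be the same sum restricted to $s\in\mathcal U^0_j$. The history determines $y$.

*Suppose $y>10\Lambda$.* At a step in $J$, each unseen state belongs to lane 0 with probability at least $1/3$. Lemma C.2 and independence across steps give

$$\mathbb E[e^{-Z}\mid\mathcal H_k]\le e^{-(1-1/e)y/3}\le e^{-y/5}.$$

By (6), timidity implies $Z\le\Lambda$, which has probability at most $e^{\Lambda-y/5}\le e^{-\Lambda}$. Also $p_1\le\epsilon$ for every partition. Now (7) follows from $\Gamma_0e^{-\Lambda}\le\Lambda e^{-\Lambda}/32\le1/32$.

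*Suppose $y\le10\Lambda$.* For every consistent partition, $m\sum_{j\in J}\bar\pi^1_j\le y+\Lambda\le11\Lambda$. The average of $\bar\pi^1_j$ over $J$ is thus at most $22\eta$. By (5) and the AM–GM inequality,

$$p_1\le\epsilon(1-\alpha_1+22\eta\alpha_1)^{|J|}.$$

In Case I this equals $\epsilon m^{-(1-1/L)}$, and $\Gamma_0=m^{1-1/L}/704$. In Case II it is at most $\epsilon e^{-\alpha_1\ell/4}=\epsilon/(mL)$, and $\Gamma_0\le mL/32$. This proves (7).

It remains to bound the probability of an irregular history. In the first $n$ episodes, the expected number of anonymous visits in lane 0 is at most

$$n\ell\alpha_0\le2\Gamma_0/\eta=m/(16\alpha_1).$$

The expected number in lane 1, counting only episodes with $\xi\le\epsilon$, is at most $n\epsilon\ell\alpha_1\le\Lambda/32$. By Markov's inequality, the probability that all $n$ policies are timid and some history is irregular is at most $1/8+1/32$. Summing (7) over $k\le n$ adds at most $1/32$. This proves Lemma A.1. ∎

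### A.3 Step Three: Proof of Theorem 4.1

Let $\epsilon=2\kappa/R\le S^{-1/L}/100$, take $\alpha_0,\alpha_1$ from Lemma A.1, and set $n=\min\{K-1,\lfloor\Gamma/\epsilon\rfloor\}$. Let $\mathcal B$ be the event that $\pi^1,\dots,\pi^{n+1}$ are timid and none of the first $n$ episodes completes lane 1.

For $(\theta_1,\theta_\times)=(0,0)$, equation (2) shows that a policy is safe exactly when it is timid. Hence $\mathbb P[\mathcal B]\ge1-\delta-1/4\ge5/8$.

The parameter $\theta_1$ is used only when lane 1 is completed. So $\mathcal B$ has the same probability for $(\theta_1,\theta_\times)=(1,0)$. There the candidate is optimal with value $R$, and a timid policy loses at least $Rp_0/2\ge R/4$. Thus, for some fixed partitions, with probability at least $5/8$,

$$\mathrm{Reg}(K)\ge\frac{(n+1)R}{4}\ge\frac H8\min\left\{K,\frac{\Gamma H}{4\kappa}\right\}.$$

For the term $H\sqrt K$, fix any partitions and take $\theta_\times=1/2$ and $\theta_1=1/2\pm\zeta$, where $\zeta=1/(16\sqrt K)$. The two regrets are $R\zeta\sum_k(1-p_1(\pi^k))$ and $R\zeta\sum_kp_1(\pi^k)$. The KL divergence between the two histories is at most $22K\zeta^2<1/8$, so their total variation distance is at most $1/4$. Consider the event $\sum_kp_1(\pi^k)\le K/2$ and its complement. In one of the two instances, the regret is at least $R\sqrt K/32$ with probability at least $3/8$.

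Taking the larger of the two lower bounds proves the theorem. ∎

### A.4 Step Four: Proof of Theorem 6.1

Since $\ln(mL)\le\sqrt m+\ell\le2\ell\sqrt m$, we have $\Gamma\ge1/11264$. Therefore

$$\zeta=\max\left\{\frac1{250\sqrt\Gamma},\frac{200\kappa}R\right\}\le\frac12,\qquad \epsilon=\frac{\kappa}{\zeta R}\le\frac1{200}\le\frac{S^{-1/L}}{100}.$$

Take $\alpha_0,\alpha_1$ from Lemma A.1. Let $\Gamma'=(250\zeta)^{-2}\le\Gamma$ and $n=\min\{K-1,\lfloor\Gamma'/\epsilon\rfloor\}$, and define $\mathcal B$ as before. We compare three parameter choices.

1. Let $\theta_1=\theta_\times=1/2-\zeta$. The baseline is optimal everywhere, and safety is equivalent to timidity. So $\pi^1,\dots,\pi^{n+1}$ are timid with probability at least $7/8$.

2. Let $\theta_1=\theta_\times=1/2$. Consider the joint law of the partitions and the first $n$ episodes, stopped just before the first policy that is not timid. An episode distinguishes choice 1 from choice 2 only if it fails to complete lane 0, and it then contributes KL divergence at most $4\zeta^2$. The total divergence is at most $4n\epsilon\zeta^2\le4/250^2$, so the total variation distance is below $1/100$. Lemma A.1 gives $\mathbb P[\mathcal B]\ge7/8-1/100-1/4>1/2$.

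3. Let $\theta_1=1$ and $\theta_\times=1/2$. The candidate is optimal everywhere, and $\mathcal B$ has the same probability as under choice 2. On $\mathcal B$ the regret is at least $\frac R4\min\{K,\Gamma'/\epsilon\}$.

Finally,

$$\frac{\Gamma'}{\epsilon}=\frac{R}{250^2\zeta\kappa}=\Omega\left(\min\left\{\frac{H\sqrt\Gamma}\kappa,\frac{H^2}{\kappa^2}\right\}\right),$$

and $\Gamma=\Omega(LS/\log(LS))$ because $S^{1/L}\le2$. Averaging over the partitions gives a fixed instance. ∎

## Appendix B: Analysis of StitchMix

Let $P^b,P^c$ be the kernels from one layer to the next under the two policies. Let $r^b,r^c$ be the expected segment rewards, and $r_0$ the expected reward of the initial segment. Let $q(x)$ be the probability that the candidate visits $x$.

Suppose the baseline is stopped with probability $g(x)$ at each site $x$. Let $u^g(x)$ be the probability that it reaches $x$, and $\mathrm{stop}(g)$ the probability that it is stopped somewhere. With subscripts denoting layers,

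$$u^g_1=q_1,\qquad u^g_{j+1}=\big((1-g)u^g\big)_jP^b,\qquad \mathrm{stop}(g)=\sum_xg(x)u^g(x). \tag{8}$$

By coupling the stopping decisions, $u^g$ is nonincreasing in $g$ and $\mathrm{stop}(g)$ is nondecreasing in $g$.

### B.1 Step One: Good Events

In each round, generate in advance an infinite i.i.d. stack of initial segments, and one of candidate segments at each site. The $n$ episodes of $\sigma$ read these stacks in order. The stacks are independent of $\sigma$, so these episodes have the correct law.

Define the $T$ *ideal trajectories* by applying the stitching rule to the infinite stacks. Every entry they read is fresh. Given the earlier rounds, they are therefore independent candidate trajectories, each discarded with probability $1-\lambda$ at each site. In the analysis, $M$ counts their arrivals. Lemma B.3 shows that the algorithm recovers them exactly.

We apply Lemma C.1 to the following quantities in each round, each conditionally on the data that determine its law.

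- Part (a): the arrivals and the stops at each site during thinning, the total number of stops, each $M(x)$, and $\sum_xt(x)$.
- Part (b): each $\hat v(x)$, the number of candidate segments collected at each site, each $M(x)$, and the two sums of returns in $\hat\Delta$, divided by $H$.

There are at most $6SL+4\le10SL$ applications per round. Step four shows that there are at most $I$ rounds. By the choice of $\iota$, all these inequalities hold with probability at least $1-\delta/2$. We work on this event and argue by induction over the rounds.

### B.2 Step Two: Thinning and Safety

**Lemma B.1 (One-pass thinning).** *The function $g$ in (3) satisfies $n\,g\,u^g\ge26w$ wherever $0<g<1$. Moreover, $n\,\mathrm{stop}(g)\le2500(\|w\|_1+\iota)$.*

*Proof.* Let $W_k$ be the indicator of the sites that are active before record $k$ is processed. It depends only on earlier records. The sums of conditional probabilities of arriving and of stopping at each site are

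$$U=\sum_{k=1}^nu^{W_k},\qquad F=\sum_{k=1}^nW_ku^{W_k}.$$

Put $g^*=F/U$, with $g^*=g$ where $U=0$. Summing (8) over $k$ gives $U_1=nq_1$ and $U_{j+1}=((1-g^*)U)_jP^b$. Hence $U=nu^{g^*}$.

We claim that $g\le g^*$. This is trivial where $g=0$. Where $g=1$, the site was always active, so $g^*=1$. Every other site stopped exactly $Q$ records, and $C\ge Q\ge2\iota$ there. Lemma C.1(a) gives

$$F\ge Q/4,\qquad C/4\le U\le3C.$$

Thus $g^*\ge Q/(12C)=g$, as claimed.

Monotonicity now gives $ngu^g\ge gU\ge Q/48=26w$ at these sites. At most $\|Q\|_1$ records were stopped in total, so

$$n\,\mathrm{stop}(g)\le n\,\mathrm{stop}(g^*)=\|F\|_1\le2\|Q\|_1+2\iota\le2500(\|w\|_1+\iota).\qquad∎$$

**Lemma B.2 (Safety and supply).** *Suppose that $|f-\tau q|\le w$, and that every site has either $f=w=0$ or $w\ge\psi(f)$. Then:*

1. *$V^\sigma\ge V^b-\big[\tau|\Delta|+2500H(\|w\|_1+\iota)\big]/n$.*
2. *Every site has $\sigma=1$ or supplies at least $f+2w$ candidate segments.*

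*Proof.* Put $\phi=\tau q$ and $v=(n-\tau)u^g$. We first show that, at every site,

$$\sigma(\phi+v)\ge\phi,\qquad (1-\sigma)(\phi+v)\ge(1-g)v. \tag{9}$$

If $g=1$, this is immediate. If $g=0$, then $w=f=\phi=\sigma=0$.

Otherwise $w\ge4\iota$, and Lemma B.1 with $\tau\le n/2$ gives $gv\ge13w$. We must have $\hat v\ge8w$, since otherwise $v\le\hat v+\psi(\hat v)<11w$. So (4) gives $\sigma(f+\hat v)=f+8w$. By the properties of $\psi$ listed in Appendix C,

$$\sigma|v-\hat v|\le\psi(\sigma\hat v)\le\psi(f)+\sqrt{16\iota w}\le3w .$$

Together with $|\phi-f|\le w$, this yields

$$\phi\le f+4w\le\sigma(\phi+v)\le f+12w\le\phi+gv, \tag{10}$$

which proves (9).

Let $d(x)$ be $n$ times the probability that $\sigma$ visits $x$. In layer 1, $d=\phi+v$. If $d\ge\phi+v$ in layer $j$, then (9) gives

$$d_{j+1}=(\sigma d)_jP^c+((1-\sigma)d)_jP^b\ge\phi_jP^c+((1-g)v)_jP^b=\phi_{j+1}+v_{j+1}.$$

So $d\ge\phi+v$ everywhere. Rewards are nonnegative, and therefore

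$$nV^\sigma\ge nr_0+\sum_x\big[\phi r^c+(1-g)vr^b\big](x)\ge\tau V^c+(n-\tau)\big(V^b-H\,\mathrm{stop}(g)\big).$$

Lemma B.1 now proves part 1.

Part 2 is trivial where $g\in\{0,1\}$. Elsewhere, the number $Z$ of candidate segments is binomial with mean $\sigma d\ge f+4w$, by (10). If $Z<f+2w$, Lemma C.1(b) would give

$$\sigma d<f+2w+\psi(f)+\sqrt{4\iota w}\le f+4w,$$

a contradiction. ∎

### B.3 Step Three: Stitching Never Fails

**Lemma B.3.** *In every round, the hypotheses of Lemma B.2 hold, $\|w\|_1+\iota\le141\iota^2B$, and the algorithm recovers all $T$ ideal trajectories.*

*Proof.* Let $Y(x)$ be the number of segments that the ideal trajectories use at $x$. We verify the first two claims together with $Y\le f+2w$. In layer $j$, the mean of $M$ is

$$\mu=T\lambda^{j-1}q=T^{1-(j-1)/L}N^{(j-1)/L}q .$$

Both $T$ and $N$ at most double between rounds. Hence $\mu\le2\mu'$, where primes refer to the previous round.

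*Sparse rounds.* The hypotheses of Lemma B.2 hold because $f=\tau=0$ and $\psi(0)=4\iota$. Lemma C.1(a) gives

$$M\le2\mu+\iota\le4\mu'+\iota\le8M'+9\iota .$$

In round 0, the last bound holds because $M\le1$. Hence $Y\le t\le2w$. The forecast inspects at most $17\iota LS$ coins, and $B=\lambda LS\ge1$. Thus $\|t\|_1\le35\iota B$ and $\|w\|_1\le140\iota^2B$.

*Dense rounds.* Here $\lambda=\lambda'=1$ and $T=2T'$. Lemma C.1(b) gives $|f-Tq|=2|M'-\mu'|\le2\psi(f)\le w$. Since $w\ge8\iota$,

$$Y=M\le Tq+\psi(Tq)\le f+w+\psi(f)+\sqrt{2\iota w}\le f+2w.$$

In each layer $f$ sums to $T\ge S$. By the Cauchy–Schwarz inequality,

$$\|w\|_1\le L\big(2\sqrt{2\iota ST}+9\iota S\big)\le12\iota B .$$

*Recovery.* Let $Z(x)$ be the number of candidate segments actually collected at $x$. We prove $Z\ge Y$ by induction over the layers.

First, there are at least $M(x)$ real arrivals at $x$. In layer 1 this holds because $n\ge T$. In a later layer, each ideal arrival is the endpoint of a distinct stack entry from the previous layer. By induction, that entry was executed in a real episode.

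If $\sigma(x)=1$, every real arrival supplies a segment, so $Z(x)\ge M(x)\ge Y(x)$. Otherwise Lemma B.2 gives $Z(x)\ge f(x)+2w(x)\ge Y(x)$. ∎

### B.4 Step Four: Putting Everything Together

*Proof of Theorem 5.1.* The total return of the finished ideal trajectories, divided by $H$, is a sum of independent $[0,1]$ variables. Its mean is $NV^c/H\le N$. The estimate of $V^c$ therefore has error at most $H\psi(N)/N$. The same holds for $V^b$, since $n\ge N$ and $\psi(z)/z$ is decreasing. Hence $|\hat\Delta-\Delta|\le\omega$.

It follows that a commitment always selects the better policy. Successive elimination starts only if $|\Delta|\le2\omega\le\kappa$, in which case both policies are safe.

Every round that starts satisfies

$$\max\{|\Delta|,\kappa\}\le D:=\min\{H,\,16H\sqrt{\iota/N}\}. \tag{11}$$

For $N<64\iota$ this is trivial. Otherwise the previous round did not stop, so the left side is at most $2\omega'\le4\omega\le16H\sqrt{\iota/N}$. The inequality for $\kappa$ holds deterministically. It gives $N\le256\iota H^2/\kappa^2$, so there are at most $I$ rounds.

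*Safety.* By (11), $\tau|\Delta|\le16\iota HB$. Lemmas B.2 and B.3 give

$$V^b-V^\sigma\le(16+2500\cdot141)\,\iota^2HB/n\le\kappa .$$

*Regret.* A round has at most $3n$ episodes, each with regret at most $|\Delta|+\kappa\le2D$. From the definition of $B$,

$$\frac{B}{\sqrt{\max\{1,N\}}}=\begin{cases}LS^{1-1/L},&N\le1,\\ LS^{1-1/L}N^{1/L-1/2},&1<N\le S,\\ L\sqrt S,&N>S.\end{cases}$$

For $L\ge2$, each expression is at most $LS^{1-1/L}$. Hence $BD\le16\sqrt\iota\,HLS^{1-1/L}$. Also, $TD\le HS$ in sparse rounds and $TD\le256\iota H^2/\kappa$ in dense rounds. Summing over the rounds and adding the bound of Lemma C.3 gives, with probability at least $1-\delta$,

$$\mathrm{Reg}(K)=O\left(I\iota^{5/2}\frac{H^2LS^{1-1/L}}\kappa+IHS+H\sqrt{K\log(8K/\delta)}\right).\qquad∎$$

*Proof of Proposition 5.2.* Define $\iota$ and $I$ with $S=L=1$. In round $i$, let $N=2^i$ and $\rho=\kappa/(2D)$, with $D$ as in (11). Play $\rho\pi^c\oplus(1-\rho)\pi^b$ for $\lceil(2N+2\iota)/\rho\rceil$ episodes. Form $\hat\Delta$ from the first $N$ returns of each policy, and use the comparison rule of StitchMix.

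The proof of (11) applies by induction, so $\rho\le1/2$ and $\rho|\Delta|\le\kappa/2$. By Lemma C.1, each policy is run at least $N$ times and $|\hat\Delta-\Delta|\le\omega$, in all rounds with probability at least $1-\delta/2$. A round has regret $O((N+\iota)D^2/\kappa)=O(\iota H^2/\kappa)$. Sum over at most $I$ rounds and apply Lemma C.3. If $L=1$, the coin can be tossed at step $h_1$, which makes the policy Markov. ∎

## Appendix C: Technical Lemmas

The function $\psi$ is increasing. It satisfies $\psi(y+z)\le\psi(y)+\sqrt{2\iota z}$, and $a\psi(z)\le\psi(az)$ for $a\in[0,1]$.

**Lemma C.1.** *Let $Z$ be a sum of a fixed number of adapted $[0,1]$ variables, and let $\mu$ be the sum of their conditional means. Each statement below holds with probability at least $1-2e^{-\iota}$.*

*(a) $Z\le2\mu+\iota$ and $\mu\le2Z+2\iota$.*

*(b) If the variables are independent, $|Z-\mu|\le\psi(\min\{Z,\mu\})$.*

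*Proof.* On $[0,1]$, $e^z\le1+(e-1)z$ and $e^{-z}\le1-(1-1/e)z$. Hence $e^{Z-(e-1)\mu}$ and $e^{(1-1/e)\mu-Z}$ have mean at most one, and Markov's inequality gives (a).

For (b), Bernstein's inequality gives $|Z-\mu|\le\sqrt{2\iota\mu}+\iota\le\psi(\mu)$. The first inequality implies $\sqrt\mu\le\sqrt Z+2\sqrt\iota$. Substituting this back gives $|Z-\mu|\le\psi(Z)$. ∎

**Lemma C.2.** *If $Z$ is the sum of a fixed-size uniform sample, drawn without replacement from numbers in $[0,1]$, then $\mathbb Ee^{-Z}\le e^{-(1-1/e)\mathbb EZ}$.*

*Proof.* By Theorem 4 of Hoeffding (1963), the expectation of a continuous convex function of the sum is at most its value under sampling with replacement. Apply $e^{-z}\le1-(1-1/e)z$ to each independent draw. ∎

**Lemma C.3 (Successive elimination; Even-Dar et al., 2006).** *Alternate $\pi^b$ and $\pi^c$. Commit to the empirically better one once, after $k$ pairs, their mean returns differ by more than $2b_k$, where $b_k=H\sqrt{\ln(8K/\delta)/(2k)}$. With probability at least $1-\delta/2$, the regret over at most $K$ episodes is $O(H\sqrt{K\log(8K/\delta)})$.*

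*Proof.* By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ both means are within $b_k$ of their values for every $k\le K$. Any commitment is then correct. Pair $k+1$ is played only if $|\Delta|\le4b_k$, so the regret is at most $H+4\sum_{k\le K}b_k$. ∎
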